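# CYCLING AND MEMORY IN CONSTRAINT-BY-CONSTRAINT ACTIVE SET METHODS

Claude

*Autonomous unpublished manuscript*

Tapia expected pure active constraint methods to cycle, and he proposed using squared slack variables to create a third category of undecided constraints. We ask whether such indecision can prevent cycling. We consider full-step methods in which each constraint is treated according to its own history, applied to strictly convex quadratic programs with nonnegativity constraints.

Our main result concerns methods that forget the past of a constraint once it is decided. Under three conditions on how decisions are kept, revoked and reached, every such method that terminates on one-constraint problems cycles, from suitable initial states, on some larger problem. The treatment of undecided constraints is otherwise arbitrary. We prove an analogous result for a class of continuous, scale-invariant rules, and we show that the squared slack method itself cycles. By contrast, a rule that retains two additional numbers per constraint, one updated by Tapia's indicator, converges on all these programs. Its Q-order is at least three under strict complementarity.

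## INTRODUCTION AND PRELIMINARIES

Consider the problem

(1) $\qquad$ minimize $\tfrac12x^TQx+c^Tx$, subject to $x\ge0$,

where $Q$ is symmetric positive definite. Write $s=x$ for the slacks and $\lambda$ for the multipliers. With $M=Q^{-1}$ and $q=-Mc$, stationarity of the Lagrangian reads

(2) $\qquad s=M\lambda+q.$

The solution $(s^*,\lambda^*)$ is the unique nonnegative solution of (2) with $s_i\lambda_i=0$ for all $i$. Every strictly convex quadratic program with linearly independent inequality constraints reduces to this form.

**Constraint-by-Constraint Methods:**

A *rule* consists of a set of states, a line

(3) $\qquad \alpha\bar s+\beta\bar\lambda=\gamma\qquad(\alpha,\beta\ge0,\ \alpha+\beta>0)$

for each state, and a map that assigns a new state to each state and each point of its line.

In the corresponding method every constraint carries a state. An iteration finds the solution $(\bar s,\bar\lambda)$ of (2) for which each $(\bar s_i,\bar\lambda_i)$ lies on the line of constraint $i$, and then updates the states. This linear system is nonsingular: a solution of its homogeneous version has $\bar s_i\bar\lambda_i\le0$ for all $i$, hence $\bar\lambda^TM\bar\lambda\le0$. Line searches and pivot rules that compare different constraints are outside this class.

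**The Pure Active Constraint Method:**

Here the only lines are $\bar\lambda=0$ (removed) and $\bar s=0$ (binding), and a constraint changes category when its other variable becomes negative. Hintermüller, Ito and Kunisch (2002) proved global convergence for M-matrices. Ben Gharbia and Gilbert (2012) constructed cycles for P-matrices, and Curtis, Han and Robinson (2015) give a symmetric positive definite example. These results, like the examples of Chamberlain (1979) for sequential quadratic programming, concern specified algorithms.

**The Squared Slack Method:**

With the exact Hessian, formulas (37)–(39) of Tapia (1980) give the rule with state $(z,\lambda)$ and

(4) $\qquad \bar s=(1-2t)z,\qquad \bar\lambda=t\lambda,\qquad \bar z=(1-t)^2z .$

The parameter $t$ along the line is Tapia's indicator. (His printed (45) lacks a factor 2, which carries over to his (48).) Ding and Wright (2023) compare squared variable steps with interior-point steps.

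Tapia suggested combining the two methods. Constraints would stay in a third category, governed by (4), until the indicator justified a decision. He left the details open. Theorem 1 treats a whole class of such completions at once, and we know of no earlier cycling result of this kind.

## CLOSED PATHS

We first study one constraint in isolation. A *path* is a sequence of points $u_k=(s_k,\lambda_k)\in R^2$, each chosen freely on the line of the current state. It is *closed*, with period $N$, if both points and states are $N$-periodic. Its *correlation* is

$$C_j=\sum_{k \bmod N}s_{k+j}\lambda_k,\qquad j \bmod N.$$

The correlation of a family of closed paths is the sum of their correlations.

**Proposition 1.** Suppose that $m$ closed paths of period $N\ge2$ have correlation $C$, and that the matrix $(C_{j-k})$ is symmetric and is positive definite on the vectors with zero sum. Then the method has a cycle of exact period $N$ on a problem (1) with $mN$ variables.

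**Proof.** Introduce one constraint for each cyclic shift of each path. Let $s^k,\lambda^k\in R^{mN}$ list their points at time $k$, and let $S,\Lambda$ have these vectors as columns. Then $S^T\Lambda=(C_{j-k})$.

Let the columns of $Z$ be a basis of the zero-sum vectors in $R^N$, and put $U=SZ$ and $V=\Lambda Z$. The matrix $G=U^TV$ is symmetric positive definite. Define

$$M=UG^{-1}U^T+\Pi,$$

where $\Pi$ is the orthogonal projector onto the null space of $V^T$. Then $M$ is symmetric positive semidefinite and $MV=U$. If $y^TMy=0$, then $y=Va$ for some $a$, and $0=U^Ty=Ga$. Hence $M$ is positive definite.

Since $(S-M\Lambda)Z=0$, the vector $q=s^k-M\lambda^k$ is independent of $k$. By uniqueness of the step, the method reproduces the prescribed points when started in the prescribed states. The $\lambda^k$ are distinct because $V$ has full column rank. ∎

Cyclic symmetry is also used to construct counterexamples by Ben Gharbia and Gilbert (2012) and, for the heavy-ball method, by Goujaud, Taylor and Dieuleveut (2023).

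Proposition 1 applies in particular when all $C_j$ with $j\ne0$ are equal and smaller than $C_0$. We control the lags $0,\pm1$ through

(5) $\qquad A=C_1-C_{-1}=\sum_k(\lambda_k+\lambda_{k+1})(s_{k+1}-s_k),$

(6) $\qquad W=2C_0-C_1-C_{-1}=\sum_k(s_{k+1}-s_k)(\lambda_{k+1}-\lambda_k).$

Thus $A$ is twice the integral of $\lambda\,ds$ around the polygon. A step along a coordinate axis contributes to neither sum.

## RULES THAT CYCLE

The *mirror image* of a statement is obtained by exchanging $s$ with $\lambda$ and "removed" with "binding".

**Three-Category Rules:**

Suppose that the states include a removed state $R(s)$ for each $s>0$, with line $\bar\lambda=0$, and a binding state $B(\lambda)$ for each $\lambda>0$, with line $\bar s=0$. We assume the following conditions and their mirror images.

(A1) *Confirmed decisions are kept.* There is $\theta\in(0,1)$ such that $(\bar s,0)$ takes $R(s)$ to $R(\bar s)$ whenever $|\bar s-s|\le\theta s$.

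(A2) *A violation causes a fresh start.* A point $(\bar s,0)$ with $\bar s<0$ takes $R(s)$ to a state that is independent of $s$ and whose line has $\alpha>0$.

(A3) *Negligible multipliers can lead to removal.* For every state and every $\varepsilon>0$, some finite path with $\sum|\lambda_k|\le\varepsilon$ leads to a removed state.

Condition (A1) permits the monitoring of indicators that Tapia recommends. Condition (A2) permits his suggestion of restoring a constraint as an equality. In a third category governed by (4), with $z,\lambda>0$, the choice $t=0$ gives a zero multiplier, as (A3) asks. For the mirror image, repeating $t=\frac12$ keeps $\bar s=0$ and makes $z$ small, after which $t=1$ gives $\bar z=0$.

We assume no continuity, no scale invariance, and no limit on what an undecided constraint remembers.

**Theorem 1.** Let a rule satisfy (A1)–(A3) and their mirror images. Suppose that on every one-constraint problem with $q\ne0$ it reaches $R(s^*)$ or $B(\lambda^*)$ in finitely many steps from every state. Then, for every sufficiently large odd $N$, the method has a cycle of exact period $N$ on some problem (1) with $O(N)$ variables.

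**Proof.** We use two kinds of closed path. Loops adjust $A$ and $W$, and pulses adjust all remaining lags.

*Loops.* Let $a,b>0$. From $R(b)$ go to $(-1,0)$. Follow the method on the problem $s=\lambda/a-1$ until the point is $(0,a)$ and the state is $B(a)$. Go to $(0,-1)$, and follow the method on $s=b\lambda+b$ until the point is $(b,0)$ and the state is $R(b)$. Repeating this last point gives a closed path $L(a,b)$ of any sufficiently large period.

All its steps lie along the axes or along the two lines of positive slope. Hence

$$A=a-b,\qquad W>0.$$

Its correlations are bounded by $\max|s_k|\sum|\lambda_k|$, which is independent of $N$.

*Pulses.* Put $\varepsilon=\theta/48$. From a removed state go to $u_{-1}=(-1,0)$. By (A2) we may choose $u_0$ with $\lambda_0=1$, or with $\lambda_0=-1$. By (A3) and (A1), both paths can be continued so that

(7) $\qquad \sum_{k\ne0}|\lambda_k|\le\varepsilon$

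and so that at a common time $T$ they are at $(1,0)$ in state $R(1)$.

Let $H\ge1$. Continue both paths identically along the $s$-axis, increasing $s$ to $H$ as (A1) allows and staying there until time $N-2$. Here $N=2n+1$, with $n$ so large that $H$ is reached by time $n$. By (A2) both paths are closed. Construct two mirror-image pulses as well, with the same $T$, $H$ and $N$.

In each of the first two pulses, $\lambda_k\ne0$ only for $0\le k<T$. Consequently $C_0$ and $C_{\pm1}$ involve only $s_{-1},\dots,s_T$ and are independent of $H$ and $N$. The mirror statement holds for the other two.

*The lags $0,\pm1$.* To the four pulses add a loop $L(a,b)$ that makes the total $A$ zero. Then add enough copies of $L(1,1)$ to make the total $W$ positive. These choices are independent of $H$ and $N$, and they give

(8) $\qquad C_1=C_{-1}<C_0 .$

The first two pulses have the same slacks at times $T<k\le N-2$, and these are at most $H$. The sum of their multiplier sequences has $\ell_1$ norm at most $2\varepsilon$. Together with the mirror statement, this gives

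(9) $\qquad |C_j-C_1|\le4\varepsilon H+\kappa\quad$ for all $j$,

where $\kappa$ is independent of $H$ and $N$. Fix $H\ge\max(1,12\kappa/\theta)$.

*The remaining lags.* Introduce unknowns $w_j$ for $2\le|j|\le n$. In the pulse with $\lambda_0=1$, add $w_j$ to $s_j$ for $-n\le j\le-2$. In the mirror pulse with $s_0=1$, add $w_j$ to $\lambda_{-j}$ for $2\le j\le n$. Only entries equal to $H$ are altered, so $C_0$ and $C_{\pm1}$ do not change.

By (7), the vector of the other $C_j$ changes by $(I+F)w$, where $\|F\|_\infty\le2\varepsilon<\frac12$. We can therefore choose $w$ so that $C_j=C_1$ for every $j\ne0$. By (9),

$$\|w\|_\infty\le2(4\varepsilon H+\kappa)\le\theta H/3 .$$

Along the altered stretches the entries are at least $2H/3$, and consecutive entries differ by at most $2\theta H/3$. Thus (A1) and (A2) show that the altered sequences are still closed paths. Now apply (8) and Proposition 1. ∎

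**Continuous Rules Without Memory:**

One might instead let the treatment of a constraint vary continuously, so that decisions need only be reached in the limit. Let the state be the current point $u=(s,\lambda)$, with line

(10) $\qquad \alpha(u)(\bar s-s)+\beta(u)(\bar\lambda-\lambda)=-\min(s,\lambda).$

The definition at the origin will play no part. We assume:

(B1) On $R^2\setminus\{0\}$, the functions $\alpha$ and $\beta$ are nonnegative, locally Lipschitz and positively homogeneous of degree zero.

(B2) The function $\alpha$ vanishes exactly on the positive $s$-axis, and $\beta>\frac12$ there. The mirror image also holds.

An example is Newton's method for the function $\phi=s+\lambda-\sqrt{s^2+\lambda^2}$ of Fischer (1992), with any fixed step length $\tau\in(0,2)$. There $(\alpha,\beta)$ is the continuous extension of $\min(s,\lambda)\nabla\phi/(\tau\phi)$.

**Theorem 2.** Let (B1) and (B2) hold. Suppose that on every one-constraint problem with $q\ne0$ the method converges to the solution from every point satisfying (2). Then it cycles on some problem (1).

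**Proof.** We carry out the preceding construction approximately and remove the error by convexity. All paths avoid the origin. Positive multiples of paths are paths.

*Staying near an axis.* Near the positive $s$-axis we have $\alpha=O(|\lambda|/s)$ and

(11) $\qquad \bar\lambda=(1-1/\beta)\lambda-(\alpha/\beta)(\bar s-s).$

Hence there are $\theta\in(0,1)$, $\rho\in(0,1-\theta)$ and a sector $\Omega=\{|\lambda|<\delta s\}$ such that

(12) $\qquad u\in\Omega,\ |\bar s-s|\le\theta s\quad\Longrightarrow\quad|\bar\lambda|\le\rho|\lambda|,\ \bar u\in\Omega .$

Choose the constants so that the mirror image holds too. A *return* is an infinite path from $u_{-1}=(-1,0)$ that eventually lies in $\Omega$ with $s_k=1$. By (12), any path from $(-1,0)$ that enters $\Omega$ extends to a return with geometrically decreasing multipliers. The sums in (5) and (6) converge along a return.

*Loops.* Follow the recipe for $L(a,b)$, but stop the first stage close to $(0,a)$. The point of the next line with $\lambda=-1$ is close to $(0,-1)$. Follow the one-constraint problem through that point and $(b,0)$, stop close to $(b,0)$, and extend to a return. If both stops are late enough, then $W>0$ and $A$ is as close to $a-b$ as we wish. Fix two such returns whose values of $A$ have opposite signs.

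*Pulses.* Choose $u_0$ with $\lambda_0=\pm1$. Its line meets the $s$-axis. Follow that axis while $s<0$; each such step multiplies $s$ by $1-1/\alpha(-1,0)<1$. There are three possibilities.

1. We reach the positive $s$-axis, and so enter $\Omega$.
2. We approach the origin along the negative axis. We then append a small multiple of one of the loops.
3. We meet a line through the origin. It contains a point with $\lambda<0\le s$, from which a one-constraint problem leads into $\Omega$. We append a small multiple of that path.

In each case we obtain a return satisfying (7) with $\varepsilon=\theta/48$. Construct the mirror pulses likewise.

*Nominal sequences.* For large $T$, replace the geometrically decreasing coordinate of these six paths by zero from time $T$ on. Put $n=2T$ and $N=2n+1$, and complete them to periodic sequences as in Theorem 1. These nominal sequences need not be paths.

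Let $e_0$ be the unit vector at lag zero, let $\|d\|_\infty\le1$, and consider the target $D=\Gamma e_0+d$. The pairs $(A,W)$ of the two loops generate a cone with $(0,1)$ in its interior. So for a fixed large $\Gamma$ we can scale the loops, by positive factors bounded independently of $T$ and $d$, to give the family the same $A$ and $W$ as $D$.

Then $C_j-D_j$ has a common value at $j=0,\pm1$. The corrections $w$ of Theorem 1 give it that value at every lag. Estimate (9) holds for $C-D$ with $\kappa$ independent of $T$ and $d$, because each return has one bounded and one summable coordinate. Hence $H$ is also independent of $T$ and $d$.

*Closing.* Consider a nominal sequence based on a return; the mirror case is the same. Fix an initial segment of the return after which it stays in $\Omega$ with $s_k=1$, including one such point.

Start from $(-1,\xi)$, where $|\xi|\le\xi_0$ and $\xi_0$ is small. During the initial segment, intersect the current line with the line of slope one through the nominal point. This depends continuously on $\xi$ and reproduces the segment when $\xi=0$. Afterwards prescribe the nominal slacks. By (12), $\lambda_k=O(\rho^k)$. Finally prescribe $s=-1$. By (11), the resulting multiplier $\bar\xi$ is $O(\rho^N)$.

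For large $T$ the continuous map $\xi\mapsto\bar\xi$ therefore has a fixed point of size $O(\rho^N)$, and this gives a closed path. Each fixed entry approaches its nominal value as $T\to\infty$, and the tails are dominated geometrically. Thus the $\ell_1$ distance to the nominal sequence tends to zero, uniformly in $d$. The entries are bounded, so the error in the correlation tends to zero in the maximum norm.

*Convexity.* Let $\mathcal C$ consist of all correlations of finite families of closed paths of period $N$, plus arbitrary constant vectors. By homogeneity $\mathcal C$ is convex. For large $T$, the set $\mathcal C-\Gamma e_0$ comes within $\frac12$ of every $d$ with $\|d\|_\infty\le1$.

If this set omitted zero, some $h\ne0$ would satisfy $h^Ty\le0$ throughout it. But taking $d=\operatorname{sign}h$ gives a point with $h^Ty\ge\frac12\|h\|_1$. Hence $\Gamma e_0\in\mathcal C$, and Proposition 1 applies. ∎

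**The Squared Slack Rule:**

Rule (4) belongs to neither class. The possibility of multipliers with the wrong sign is a familiar objection to it; see Ding and Wright (2023). It can also fail when the signs are right.

**Theorem 3.** There is a problem (1) with eight variables on which (4) has a cycle of period four with all $z_i$ and $\lambda_i$ positive throughout.

**Proof.** Starting from $z=\lambda=1$, positive indicators $t_1,\dots,t_4$ give a closed path if $\prod t_k=\prod|1-t_k|=1$. For large $K$ take

$$(K,\ \tfrac59,\ 1+\eta,\ t_4)\qquad\text{and}\qquad(K,\ 1+\eta,\ K,\ t_4).$$

In each case the first product determines $t_4$. The intermediate value theorem then gives a positive $\eta=O(1/K)$ for which the second product is one.

List the points at times $1,\dots,4$ and the correlations at lags $0,\dots,3$. As $K\to\infty$, the first path has

$$9\lambda/K\to(9,5,5,0),\qquad 81s/K^2\to(0,-9,-16,0),$$

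so $729\,C/K^3\to(-125,-161,-144,-45)$. The second has

$$\lambda/K^2\to(0,0,1,0),\qquad s/K^2\to(0,-1,0,0),$$

so $C/K^4\to(0,0,0,-1)$.

Scaling the initial $z$ multiplies a correlation by any positive number. Add the two normalized correlations, weighting the second so that $C_1=C_3$ exactly. The weight tends to 116, and the sum tends to $(-125,-161,-144,-161)$. On zero-sum vectors the eigenvalues of $(C_{j-k})$ are $C_0-C_2$ and $C_0-2C_1+C_2$. They tend to 19 and 53, so Proposition 1 applies for large $K$. ∎

## A RULE THAT CONVERGES

The proof of Theorem 1 exploits a constraint that responds identically each time it is surprised. We now let the response depend on its record.

Each constraint has a label naming the variable $r$ that is expected to vanish. Thus $(r,v)=(s,\lambda)$ if it is thought active, and $(r,v)=(\lambda,s)$ otherwise. Its state consists of the point, the label, a budget $E>0$ and an integer $m\ge1$, subject to

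(13) $\qquad v\ge0,\qquad \omega:=r^2/E\le\sqrt m .$

Any $\lambda\ge0$ provides a start: label all constraints active, and take $m=1$ and $E>s^2$. The line and the indicator are

(14) $\qquad \bar r=-\omega(\bar v-v),\qquad t=-r(\bar v-v)/E .$

Thus $\bar r=tr$, so $t$ is Tapia's ratio for the vanishing variable, with its singularity removed. The budget becomes

(15) $\qquad \bar E=\bigl(t^2+\tfrac12(1-t)^2\bigr)E .$

If $\bar v<0$, we also increase $m$ by one, raise $\bar E$ to $\bar v^2/\sqrt m$ if it is smaller than that, and exchange the roles of the two variables.

**Theorem 4.** On every problem (1), from any states satisfying (13), this method converges to the solution. Let $e_k=(s^k-s^*,\lambda^k-\lambda^*)$, and let $\mu$ be the minimum of $\sigma/(1+\sigma^2)$ over the eigenvalues $\sigma$ of $M$. Then

(i) $\|e_k\|=O(\exp(-\mu\sqrt k/3))$;

(ii) under strict complementarity the labels are eventually correct, all indicators tend to zero, and $\|e_{k+1}\|=O(\|e_k\|^{3-\delta})$ for every $\delta\in(0,1)$.

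**Proof.** Write $\Delta$ for changes during a step, before any exchange of roles. Without an exchange,

(16) $\qquad \bar\omega=\dfrac{t^2}{t^2+\frac12(1-t)^2}\,\omega\le\omega .$

If $\bar v<0$, then $\Delta v<0$, so $\bar r\ge0$ and $\bar v^2\le(\Delta v)^2$. In either case (13) is preserved. From (14) and (15),

$$\Delta s\,\Delta\lambda=t(1-t)E,\qquad t^2E=\omega(\Delta v)^2,$$

and, before any raise,

(17) $\qquad \bar E=E-2\Delta s\,\Delta\lambda-\tfrac12(1-t)^2E .$

After the first iteration (2) holds, and so $\Delta s^T\Delta\lambda\ge\mu(\|\Delta s\|^2+\|\Delta\lambda\|^2)$. Only finitely many exchanges end with a counter below $\mu^{-2}$. After the last of these, a raise adds at most $\mu(\Delta v_i)^2$ to budget $i$.

Put $\mathcal E=\sum E_i$ and $\hat m=\max m_i$. Summing (17) and using $\mu\le\frac12$ gives, from then on,

(18) $\qquad \displaystyle\bar{\mathcal E}\le\mathcal E-\sum_i\Bigl(\frac{\mu t_i^2}{\sqrt{\hat m}}+\frac{(1-t_i)^2}{2}\Bigr)E_i\le\Bigl(1-\frac{\mu}{2\sqrt{\hat m}}\Bigr)\mathcal E .$

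Since $\hat m\le k+O(1)$, we obtain $\mathcal E_k=O(e^{-\mu\sqrt k})$.

Arrange the solution as $(r^*,v^*)$ according to the current labels. Because $r^{*T}v\ge0=r^{*T}v^*$,

(19) $\qquad \mu\|e\|^2\le(r-r^*)^T(v-v^*)\le\|r\|\,\|e\| .$

Together with $\|r\|^2\le\sqrt{\hat m}\,\mathcal E$, this proves (i).

Now assume strict complementarity. Since $e\to0$ and $r\to0$, the labels are eventually correct and constant. The counters are then bounded, and (18) shows that $\mathcal E_k$ decreases geometrically.

By (16), each $\omega_i$ has a limit. A positive limit would force $t_i\to1$ and hence $\bar E_i/E_i\to1$, contradicting the geometric decrease. So $\omega_i\to0$. From (14) and (19),

$$\mu\|e_{k+1}\|\le(\max_i\omega_i)\,(\|e_k\|+\|e_{k+1}\|),$$

which gives Q-superlinear convergence.

Finally, the factor in (15) is at least $\frac13$, and correct labels give $\|r\|\le\|e\|$. Thus $\omega_i$ and $t_i$ are $O(3^k\|e_k\|^2)$, and $\|e_{k+1}\|=O(3^k\|e_k\|^3)$. Superlinear convergence implies $3^k\|e_k\|^\delta\to0$, and (ii) follows. ∎

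The rule does not use $\mu$. The term $\omega(\bar v-v)$ resembles the stabilization of Wright (1998). Identity (17) is related to the monotonicity of residuals in the alternating direction method (He and Yuan (2015)). Saving dissipation in order to raise a gain later is the energy tank idea of control theory; see Ferraguti, Secchi and Fantuzzi (2013).

The closest algorithms we know are alternating direction methods with one penalty per constraint. Verheijen, Goswami and Lazar (2025) observe superlinear convergence and leave its proof open. Zaupa and Johansson (2026) prove it assuming that the active set has been identified. The preprint arXiv:2612.18827 obtains global convergence for bounded, sufficiently infrequent penalty updates. In Theorem 4 the weights are updated at every step, the penalties $1/\omega_i$ have no upper bound, and identification is a conclusion.

## Summary.

For full-step rules satisfying the hypotheses of Theorem 1, no treatment of undecided constraints prevents cycling. The continuous rules of Theorem 2 and the squared slack method cycle too. These cycles start from chosen states, and we do not claim that they attract nearby iterates.

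A convergent conservative strategy nevertheless exists. It uses Tapia's indicator to update a budget that each constraint retains. Our guarantee is for strictly convex quadratic programs with independent constraints, and we have not tested the rule numerically.
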